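# A SHORT PROOF OF HARRIS'S EXPANSIONS FOR THE NATURAL ESTIMATOR OF ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $N$ independent observations be drawn from $s$ classes with positive probabilities $p_1,\dots,p_s$, and let $\hat H$ be the entropy of the observed frequencies. For a fixed population, B. Harris determined the mean, variance and mean squared error of $\hat H$ with remainder $O(N^{-3})$. We give a short proof of all three expansions. The variance is placed between two elementary bounds which agree to the required order, so that no mixed moments of the class counts and no truncation are needed. The proof also gives the dependence of the remainders on the population, up to absolute constants, whenever every $Np_j\ge1$.

AMS Subject Classification: 62G05, 94A17

Key Words: Estimation of entropy, bias, variance, Hoeffding decomposition

## 1. Introduction and Summary

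Let $X_1,\dots,X_N$ be independent, with $P\{X_i=j\}=p_j>0$ for $j=1,\dots,s$ and $\sum p_j=1$. The case $s=1$ is trivial, so we take $s\ge2$. Let $Y_{ij}$ be the indicator of $\{X_i=j\}$, and let $Z_j=\sum_iY_{ij}$. With natural logarithms and $0\log0=0$, put

$$H=-\sum_jp_j\log p_j,\qquad \hat H=-\sum_j\frac{Z_j}{N}\log\frac{Z_j}{N},\qquad \sigma^2=\sum_jp_j(\log p_j+H)^2 .$$

The remainders will be expressed through

$$A=\sum_j\frac1{p_j},\qquad B=\sum_j\frac{1+|\log p_j+H|}{p_j}.$$

All constants implied by $O(\cdot)$ in the theorem and its proof are absolute.

**Theorem.** *If $Np_j\ge1$ for every $j$, then*

$$E\hat H=H-\frac{s-1}{2N}+\frac{1-A}{12N^2}+O\Big(N^{-3}\sum_jp_j^{-2}\Big),\tag{1}$$

$$\operatorname{Var}\hat H=\frac{\sigma^2}{N}+\frac{s-1}{2N^2}+O(BN^{-3}),\tag{2}$$

$$E(\hat H-H)^2=\frac{\sigma^2}{N}+\frac{s^2-1}{4N^2}+O(sBN^{-3}).\tag{3}$$

For a fixed population the hypothesis holds for all large $N$, and each remainder is a constant times $N^{-3}$. The theorem therefore contains the main result of B. Harris [8], namely his formulas (14), (23) and (22), including the case $\sigma^2=0$.

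The leading terms go back to G. A. Miller [13] and G. P. Bašarin [3], and series of the same kind appear in K. Hutcheson [10]. Harris's proof expands $\hat H$ by Taylor's formula and controls the intermediate point by a compactness argument. It then squares the expansion and evaluates the products from a table of multinomial moments. One cross term requires a further expansion, because the Cauchy–Schwarz inequality bounds it only by a multiple of $N^{-5/2}$. N. Merhav and I. Sason [11] give exact integral representations of the mean and variance, from which the expansions would still have to be extracted.

Our argument has two ingredients, both known. The first is that the digamma function of a binomial count has a simple expectation. This is used by P. Grassberger [7] for Poisson counts and by T. Schürmann [14] for binomial counts. Schürmann [15] notes that it leads to Miller's correction, and our proof of (1) carries that observation one term further. O. C. Mesner [12] develops bivariate identities of this type to obtain the leading term of the variance of a digamma estimator, allowing infinitely many classes.

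The second ingredient is a two-sided variance bound which follows from the decomposition of W. Hoeffding [9]. It is a second-order form of the inequality of B. Efron and C. Stein [6]; see W. R. van Zwet [16] and O. Bousquet and C. Houdré [4]. The first-order inequality was applied to $\hat H$ by A. Antos and I. Kontoyiannis [2] to obtain an upper bound.

The contribution here is the observation that, for $\hat H$, the two second-order bounds are given by one short calculation and agree to the accuracy of (2). I have not found this argument in the literature.

Section 2 proves the theorem and Section 3 illustrates it. The two ingredients are proved in the appendices.

## 2. Properties of $\hat H$

Let $\psi(w)=-\gamma+\sum_{k=1}^{w-1}1/k$ be the digamma function at the integers $w\ge1$. Euler's expansion [1, 6.3.18] gives

$$\log w=\psi(w)+\frac1{2w}+\frac1{12w^2}+O(w^{-3}).\tag{4}$$

If $W-1$ is binomial with parameters $n-1$ and $p$, and $x=np$, then Lemma A.1.1 states that

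$$E\psi(W)=\psi(n)+\log p+O(x^{-3}),\qquad EW^{-k}=x^{-k}+O(x^{-3})\quad(k=1,2,3).\tag{5}$$

We apply this to

$$W_j=1+\sum_{i\ge2}Y_{ij}\quad(n=N),\qquad W_j'=1+\sum_{i\ge3}Y_{ij}\quad(n=N-1).$$

The corresponding values of $x$ are $x_j=Np_j\ge1$ and $x_j'=(N-1)p_j\ge x_j/2$.

**The mean.** We have $\hat H=N^{-1}\sum_i\log(N/Z_{X_i})$, and $Z_j=W_j$ when $X_1=j$. By symmetry, (4) and (5),

$$E\hat H=\sum_jp_j(\log N-E\log W_j)=\sum_jp_j\Big(-\log p_j+\frac1{2N}+\frac1{12N^2}-\frac1{2x_j}-\frac1{12x_j^2}+O(x_j^{-3})\Big).$$

This is (1).

**The variance.** Put $T=\sum_jZ_j\log Z_j=N\log N-N\hat H$. Let $E_i$ denote averaging over $X_i$ alone, let $D_i=I-E_i$, and write $\|U\|^2=EU^2$. Define

$$L=E(D_1T\mid X_1),\qquad G=D_1D_2T,\qquad \bar G=E(G\mid X_1,X_2).$$

By Lemma A.2.1,

$$\binom N2\|\bar G\|^2\ \le\ \operatorname{Var}T-N\|L\|^2\ \le\ \binom N2\|G\|^2.\tag{6}$$

To evaluate these quantities we need the first two differences of $w\log w$. For integers $w\ge1$, the series for $\log(1\pm1/w)$ and (4) give

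$$\begin{aligned}f(w)&:=w\log w-(w-1)\log(w-1)=\psi(w)+1+O(w^{-2}),\\ g(w)&:=f(w+1)-f(w)=w^{-1}+O(w^{-3}).\end{aligned}\tag{7}$$

Since the $Y_{ij}$ take only the values $0$ and $1$,

$$Z_j\log Z_j=(W_j-1)\log(W_j-1)+f(W_j)Y_{1j},\qquad f(W_j)=f(W_j')+g(W_j')Y_{2j}.$$

Here $W_j$ does not involve $X_1$, and $W_j'$ involves neither $X_1$ nor $X_2$. Hence, exactly,

$$L=\sum_j\big(Ef(W_j)\big)(Y_{1j}-p_j),\qquad G=\sum_jg(W_j')(Y_{1j}-p_j)(Y_{2j}-p_j).\tag{8}$$

Consider $L$ first. By (5) and (7), $Ef(W_j)=\psi(N)+1+\log p_j+e_j$ with $e_j=O(x_j^{-2})$. The part not depending on $j$ drops out of (8), which leaves

$$L=(\log p_{X_1}+H)+(e_{X_1}-Ee_{X_1}).$$

Therefore

$$\|L\|^2=\sigma^2+2\sum_jp_j(\log p_j+H)e_j+\operatorname{Var}e_{X_1}=\sigma^2+O(BN^{-2}).\tag{9}$$

For $G$, write $g(W_j')=1/x_j'+c_j$. Expanding the square and using (5) gives $E(1/W_j'-1/x_j')^2=O(x_j^{-3})$. So by (5) and (7), both $Ec_j$ and $Ec_j^2$ are $O(x_j^{-3})$. Now (8) reads

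$$G=\frac{K}{N-1}+R,$$

where

$$K=\sum_j\frac{(Y_{1j}-p_j)(Y_{2j}-p_j)}{p_j}=\frac{\mathbf 1\{X_1=X_2\}}{p_{X_1}}-1,\qquad R=D_1D_2\sum_jc_jY_{1j}Y_{2j}.$$

We have $\|K\|^2=s-2+1=s-1$. The operator $D_1D_2$ is an orthogonal projection which fixes $K$. The $c_j$ are independent of $(X_1,X_2)$, and at most one product $Y_{1j}Y_{2j}$ is nonzero. Thus

$$E(KR)=\sum_jp_j(1-p_j)Ec_j=O(AN^{-2}),\qquad \|R\|^2\le\sum_jp_j^2Ec_j^2=O(AN^{-3}).$$

Conditioning $R$ on $(X_1,X_2)$ leaves $E(KR)$ unchanged and does not increase $\|R\|$. Consequently $\|G\|^2$ and $\|\bar G\|^2$ are both equal to

$$\frac{s-1}{(N-1)^2}+O(AN^{-3}).\tag{10}$$

Insert (9) and (10) in (6). Since $s\le A\le B$,

$$\operatorname{Var}T=N\sigma^2+\frac{s-1}{2}+O(BN^{-1}).$$

Division by $N^2$ gives (2).

**The mean squared error.** From $1/p_j\le N$ we get $\sum p_j^{-2}\le NA$ and $A\le sN$. Hence (1) gives $E\hat H-H=-(s-1)/(2N)+O(AN^{-2})$, and

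$$(E\hat H-H)^2=\frac{(s-1)^2}{4N^2}+O(sAN^{-3}).$$

Adding (2) gives (3). ∎

## 3. Examples

**Example 1.** Take $p_1=p_2=1/2$ and $N=10$. Direct summation over the binomial distribution gives the first row below, and (1)–(3) without their remainders give the second.

| | $E\hat H$ | $\operatorname{Var}\hat H$ | $E(\hat H-H)^2$ |
|---|---|---|---|
| Direct | .6401 | .0058 | .0086 |
| Expansion | .6406 | .0050 | .0075 |

**Example 2.** Take $p_j=1/s$ with $2\le s\le N$. Then $\sigma^2=0$ and $B=s^2$, so (2) becomes

$$\operatorname{Var}\hat H=\frac{s-1}{2N^2}\big(1+O(s/N)\big).$$

For equiprobable classes, Harris's second-order term is therefore asymptotic to the variance whenever $s=o(N)$.

## 4. Concluding Remarks

The proof accounts for the two coefficients in (2). The first is the variance of $\log p_{X_1}$. The second is half the variance of $K$, the kernel of Pearson's chi-square statistic. The products of Taylor terms which must be estimated separately in [8] do not arise, because the components of the Hoeffding decomposition are orthogonal.

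The theorem makes no claim when some $Np_j<1$. For populations with many such classes, [8] proposes a quadrature estimator on heuristic grounds. That proposal, and the auxiliary results in the appendices of [8], are neither used nor treated here.

## Appendix 1. Some binomial expectations

The identities used in this proof are known. For the first see [14] and [12, Proposition II.2]; for inverse moments see M. T. Chao and W. E. Strawderman [5].

**Lemma A.1.1.** *Let $n\ge1$ and $0<p\le1$, let $W-1$ be binomial with parameters $n-1$ and $p$, and put $x=np$. Then (5) holds.*

**Proof.** Put $q=1-p$, so that $q^n\le e^{-x}$. We have

$$\psi(w)+\gamma=\int_0^1\frac{1-(1-t)^{w-1}}{t}\,dt,\qquad E(1-t)^{W-1}=(1-pt)^{n-1}.$$

Taking expectations and rescaling $t$,

$$E\psi(W)=-\gamma+\int_0^p\frac{1-(1-t)^{n-1}}{t}\,dt=\psi(n)+\log p+\int_p^1\frac{(1-t)^{n-1}}{t}\,dt.\tag{A.1.1}$$

The last integral lies between $0$ and $q^n/x=O(x^{-3})$.

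Next let $(w)_k=w(w+1)\cdots(w+k-1)$. Since $\binom{n-1}{w-1}/(w)_k=\binom{n+k-1}{w+k-1}/(n)_k$,

$$E\frac1{(W)_k}=\frac{P\{\operatorname{Bin}(n+k-1,p)\ge k\}}{(n)_k\,p^k}.\tag{A.1.2}$$

For $k=1$ this equals $(1-q^n)/x=x^{-1}+O(x^{-3})$. For $k=2$ it equals

$$\frac{1-(1+x)q^n}{x(x+p)}=x^{-2}+O(x^{-3}).$$

For $k=3$ it is at most $x^{-3}$. The inequalities $0\le w^{-2}-1/(w)_2\le w^{-3}\le6/(w)_3$ complete the proof. ∎

## Appendix 2. A two-sided bound for the variance

**Lemma A.2.1.** *Let $T$ be a square-integrable symmetric function of $N\ge2$ independent, identically distributed variables, and define $L$, $G$ and $\bar G$ as in Section 2. Then (6) holds.*

**Proof.** The $E_i$ are commuting orthogonal projections in $L^2$. Expanding $I=\prod_i(E_i+D_i)$ gives

$$T=\sum_{S\subseteq\{1,\dots,N\}}T_S,\qquad T_S=\prod_{i\in S}D_i\prod_{i\notin S}E_i\;T.$$

The terms are orthogonal because $E_iD_i=0$. Also $T_\emptyset=ET$, $T_{\{1\}}=L$ and $T_{\{1,2\}}=\bar G$. By symmetry,

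$$\operatorname{Var}T-N\|L\|^2=\sum_{|S|\ge2}\|T_S\|^2.\tag{A.2.1}$$

Keeping only the pairs gives the lower bound. For $i\ne k$ we have $D_iD_kT=\sum_{S\supseteq\{i,k\}}T_S$, so

$$\binom N2\|G\|^2=\sum_{|S|\ge2}\binom{|S|}2\|T_S\|^2.$$

This is at least (A.2.1), which gives the upper bound. ∎
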